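# Estimating a known propensity score with many covariates: Sharp dimension limits for generalizing trial evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators that generalize a randomized trial to a target population lose no asymptotic efficiency when the known treatment probability is replaced by a logistic regression fit, or when that regression is enlarged. Li, Buchanan and Cole proved this for a fixed number $q$ of covariates. For a trial of size $n$, the strongest extension we know of treats one weighting estimator and stops short of $q=n^{2/3}$. We determine how far the guarantees reach without bias correction, sample splitting or a correct outcome model. For a class of covariates that includes Gaussian and independent binary ones, they hold for the normalized weighting, regression and doubly robust estimators whenever $q=o(n)$. If $q/n$ tends to a small positive constant, the asymptotic mean squared error exceeds the classical variance by at most a multiple of $q/n$. For arbitrary sub-Gaussian covariates and equal allocation, the guarantees hold whenever $q=o(n^{3/4})$. Examples show that both ranges and the order $q/n$ are sharp.

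## 1 Introduction

### 1.1 Rich Propensity Models in the AIDS Clinical Trials Group Analyses

Li, Buchanan and Cole (2021), hereafter LBC, extended the findings of two HIV trials to target populations in the USA. They used two inverse probability of sampling weighted estimators (IPSW1, IPSW2), a regression estimator (REG) and two doubly robust estimators (DR1, DR2). Each involves the treatment propensity score, which is known in a trial. Their Proposition 1 shows that estimating this score by maximum likelihood cannot increase the asymptotic variance. Their Proposition 2 shows the same for adding covariates to the propensity model.

The second result invites large models, and LBC fit pairwise interactions in trial samples of 173 and 255 women. They also warn of overfitting. Their theory holds the number $q$ of coefficients fixed, so it cannot say when overfitting begins to matter. We answer this question for the estimators as LBC define them, with an ordinary logistic regression fitted to the whole trial.

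### 1.2 Related Literature on Estimated Propensity Scores

The benefit of estimating a known score goes back to Rosenbaum (1987) and Robins, Mark and Newey (1992). Henmi and Eguchi (2004) explain it as a projection, and Shen, Li and Li (2014) study it in trials. Hirano, Imbens and Ridder (2003) allow a slowly growing sieve.

The closest work is Su, Mou, Ding and Wainwright (2023), who analyze the unnormalized weighting estimator under a general logistic model with sub-Gaussian covariates. They find a bias of order $q/n$, which restricts the plain estimator to $q\ll n^{1/2}$. Subtracting an estimate of the bias extends the range to $q\ll n^{2/3}$. Their bias formula vanishes when the propensity is $1/2$, so their expansion also covers the plain estimator in equally allocated trials for $q\ll n^{2/3}$. Table 1 compares these ranges with ours. Our results are specific to randomized trials.

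**Table 1.** Ranges in which an in-sample logistic fit is known to cause no asymptotic loss in a trial.

| Reference | Estimator | Setting | Range |
|---|---|---|---|
| LBC | All five | Any allocation | $q$ fixed |
| Su et al. | Weighting | Sub-Gaussian, any allocation | $q\ll n^{1/2}$ |
| Su et al. | Weighting | Sub-Gaussian, debiased or equal allocation | $q\ll n^{2/3}$ |
| This article | All five | Sub-Gaussian, equal allocation | $q=o(n^{3/4})$, sharp |
| This article | IPSW2, REG, DR2 | Assumptions 2 and 3, any allocation | $q=o(n)$, sharp |

A parallel literature adjusts through an outcome model and reaches large $q$ by modifying the estimator. Lei and Ding (2021) trace the bias of least squares adjustment to the leverages and correct it. Later work uses cross-fitting (Chiang, Matsushita and Otsu, 2023), further debiasing (Lu, Yang and Wang, 2023; Zhao et al., 2024) or the jackknife (Zhao et al., 2026). Jiang et al. (2022) treat cross-fitted augmented weighting with $q$ proportional to $n$ under correctly specified models.

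Our proofs use the leave-one-out method of El Karoui et al. (2013), which Sur and Candès (2019) applied to logistic regression. The new step is to control the expected weight of a participant, as a function of that participant's covariates, to an accuracy finer than $n^{-1/2}$.

## 2 Notation and Assumptions

The target population consists of $N$ independent and identically distributed individuals. Each has potential outcomes $Y^0,Y^1$, a covariate vector $Z$ of fixed dimension, and an indicator $S$ of trial participation. The indicator $D$ equals one for trial participants and for a random sample of non-participants. The estimand is $\Delta=\mathbb E(Y^1-Y^0)$.

The law of $O=(D,S,Z,Y^0,Y^1)$ is fixed, with $\pi_1=\mathbb P(S=1)\in(0,1)$. The trial size $n$ then satisfies $n/N\to\pi_1$, so rates in $n$ and $N$ are interchangeable.

For participants we observe a treatment $X$, the outcome $Y=Y^X$, and baseline covariates $W\in\mathbb R^q$ that include an intercept. The dimension $q$, and the law of $W$ given $O$, may change with $N$. We write
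$$\kappa=q/N.$$

**Assumption 1 (Randomization).** Given $S=1$, the treatment $X$ is Bernoulli$(r)$ and independent of $(O,W)$, where $r\in(0,1)$ is fixed.

For non-participants we set $W=0$ and draw an independent Bernoulli$(r)$ variable $X$ that is never used. Then $X$ is independent of $(O,W)$. Put $\xi=X-r$ and $v=r(1-r)$.

Fitted probabilities are unchanged by invertible linear transformations of $W$. We may therefore take
$$W=(S/\sqrt{\pi_1},\,V^T)^T,\qquad \mathbb E(WW^T)=I_q .$$
The analyst need not know this standardization. We write $|\cdot|$ for the Euclidean norm, and $K$ for a constant that does not depend on $N$.

**Assumption 2 (Sub-Gaussian Covariates).** For every unit vector $u$, $\mathbb E\exp\{(u^TW)^2/K^2\}\le2$.

Su et al. use the same type of condition. Only some of our results need the next one.

**Assumption 3 (Convex Poincaré Inequality).** For every differentiable convex $f$,
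$$\mathbb V\{f(V)\mid S=1\}\le K^2\,\mathbb E\{|\nabla f(V)|^2\mid S=1\}.$$

Assumptions 2 and 3 hold if the trial covariates are Gaussian with any nonsingular covariance. They also hold for invertible affine images of independent, uniformly bounded variables whose variances are bounded away from zero (Boucheron, Lugosi and Massart, 2013, Theorems 3.17 and 3.20). We place no restriction on how the outcomes depend on $W$.

## 3 Estimating the Population Average Treatment Effect

### 3.1 Preliminaries

Let $p(t)=re^t/(1-r+re^t)$. After a shift of the intercept, the logistic working model is $e(W;\beta)=p(W^T\beta)$, and the true coefficient is zero. The maximum likelihood estimator $\widehat\beta$ solves
$$\sum_{i=1}^NW_i\{X_i-p(W_i^T\widehat\beta)\}=0,\tag{3.1}$$
and $\widehat e_i=p(W_i^T\widehat\beta)$.

Let $w=w(Z;\gamma)$ be the logistic model for the sampling score. Let $m_x=m_x(Z;\alpha_x)$ be the outcome model in arm $x$, with score function $\psi_{\alpha_x}$. Either model may be misspecified. Define
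$$I_1=SX/e,\qquad I_0=S(1-X)/(1-e),\qquad c_\pi=D\{S+(1-S)/\pi\}.$$
The cohort sampling fraction $\pi$ and the parameters $\gamma$ and $\alpha_x$ have the respective estimating functions
$$(1-S)(D-\pi),\qquad c_\pi(S-w)Z,\qquad I_x\psi_{\alpha_x}(Y,Z;\alpha_x).$$

### 3.2 Weighting, Regression and Doubly Robust Estimators

Each of LBC's estimators appends the following estimating functions, where $x=0,1$.

| Estimator | Estimating functions | Estimate |
|---|---|---|
| IPSW1 | $(I_1-I_0)Y/w-\nu$ | $\nu$ |
| IPSW2 | $I_x(Y-\nu_x)/w$ | $\nu_1-\nu_0$ |
| REG | $c_\pi(m_1-m_0)-\nu$ | $\nu$ |
| DR1 | $\{I_1(Y-m_1)-I_0(Y-m_0)\}/w+c_\pi(m_1-m_0)-\nu$ | $\nu$ |
| DR2 | $I_x(Y-m_x-\nu_x)/w$ and $c_\pi(m_1-m_0)-\nu$ | $\nu_1-\nu_0+\nu$ |

Collect all parameters except $\beta$ in $\theta$. In every case the stacked estimating function has the form
$$\Psi(\theta,e)=\psi(O;\theta)+\frac Xe\,\psi_1(O;\theta)+\frac{1-X}{1-e}\,\psi_0(O;\theta),\tag{3.2}$$
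where $\psi_1$ and $\psi_0$ vanish when $S=0$. The estimate is $\lambda^T\theta$ for a fixed vector $\lambda$. Our results apply to any estimator of this form.

**Assumption 4 (Regularity).** There is a $\theta^*$ with $\mathbb E\Psi(\theta^*,r)=0$ such that $A=\mathbb E\,\partial_\theta\Psi(\theta^*,r)$ is nonsingular. Near $\theta^*$, the functions $\psi,\psi_1,\psi_0$ are twice continuously differentiable. They and their first two derivatives are bounded there by some $M(O)$ with $\mathbb EM^4<\infty$.

Let $\widehat\theta$ be the root of $\sum_i\Psi_i(\theta,\widehat e_i)=0$ near $\theta^*$. In the settings below it exists and is locally unique with probability tending to one. Put $\widehat\Delta=\lambda^T\widehat\theta$, and let $\widetilde\Delta$ be the version with $r$ in place of $\widehat e_i$. Both estimate $\Delta^*=\lambda^T\theta^*$. Under LBC's identification assumptions, $\Delta^*=\Delta$ when the relevant working model is correct.

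We call an estimator *arm-centered* if
$$\mathbb E\psi_1(O;\theta^*)=\mathbb E\psi_0(O;\theta^*)=0.$$
IPSW2, REG and DR2 are always arm-centered, because each of their weighted equations involves one arm and no unweighted term. DR1 is arm-centered when its outcome models are correct.

## 4 Large-Sample Properties and Efficiency Considerations

Assumptions 1, 2 and 4 are in force from now on. Proofs are in the appendices.

### 4.1 The Fixed-Dimension Benchmark

Define
$$\varphi=-\lambda^TA^{-1}\psi(O;\theta^*),\qquad \varphi_x=-\lambda^TA^{-1}\psi_x(O;\theta^*),\qquad \zeta=\frac{\varphi_1}{r}-\frac{\varphi_0}{1-r}.$$
The influence function of $\widetilde\Delta$ is $\varphi+\varphi_1+\varphi_0+\xi\zeta$. Denote its variance by $\sigma^2$. Let $g=W^T\mathbb E(W\zeta)$ be the projection of $\zeta$ on the span of $W$, and put
$$L_N=\frac1{\sqrt N}\sum_{i=1}^N\{\varphi_i+\varphi_{1i}+\varphi_{0i}+\xi_i(\zeta_i-g_i)\},\qquad \tau_N^2=\mathbb V(L_N)=\sigma^2-v\,\mathbb Eg^2.\tag{4.1}$$
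For fixed $q$, standard theory gives $\sqrt N(\widehat\Delta-\Delta^*)=L_N+o_p(1)$. Both propositions of LBC follow, because $\mathbb Eg^2$ is nonnegative and increases with the span of $W$.

### 4.2 Large-Sample Distribution with Many Covariates

Our main result allows $q$ to be proportional to the sample size.

**Proposition 1.** *Suppose Assumption 3 holds and the estimator is arm-centered. There are constants $\kappa_0>0$ and $C<\infty$, depending only on $r$, $K$, the law of $O$ and the estimator, with the following property. If $q/N\le\kappa_0$ for all large $N$, then*
$$\sqrt N(\widehat\Delta-\Delta^*)=L_N+R_N+o_p(1),$$
*where*
$$\mathbb ER_N^2\le C\,\frac qN,\qquad \big|\mathbb E(L_N+R_N)^2-\tau_N^2\big|\le C\,\frac qN .$$

When $q$ is proportional to $N$, the fitted scores are not consistent, yet the estimator remains root-$N$ consistent. The reason is that overfitting changes the expected weight of all participants in an arm by nearly the same factor. An arm-centered estimator acquires no bias from a common factor.

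Without Assumption 3, that factor can differ between participants. Equal allocation removes the leading part of the difference, and we can identify what remains. Let $\Omega=\mathbb E(|W|^2WW^T)$.

**Proposition 2.** *Suppose $r=1/2$ and $q=O(N^{3/4})$. Then each of the five estimators satisfies*
$$\sqrt N(\widehat\Delta-\Delta^*)=L_N+B_N+o_p(1),$$
*where*
$$B_N=N^{-3/2}\,\mathbb E\big\{(\varphi_1+\varphi_0)(W^T\Omega W-|W|^4)\big\}=O(q^2/N^{3/2}).$$

### 4.3 Analytical Comparison

Let $\widehat{\mathbb V}$ be the empirical sandwich variance of $\widehat\Delta$ obtained by stacking (3.1) and (3.2). This is LBC's construction with the equation for $\pi$ included.

**Proposition 3.** *Suppose one of the following holds:*

*(a) Assumption 3 holds, the estimator is arm-centered, and $q=o(N)$;*

*(b) $r=1/2$ and $q=o(N^{3/4})$;*

*(c) $q=o(N^{1/2})$.*

*Then $\sqrt N(\widehat\Delta-\Delta^*)$ converges in distribution to $\mathcal N(0,\tau^2)$ along every subsequence on which $\tau_N^2\to\tau^2$. This variance is at most the variance $\sigma^2$ obtained with the true score. It is also at most the asymptotic variance obtained with any logistic submodel that contains the intercept. Moreover, $N\widehat{\mathbb V}-\tau_N^2\to0$ in probability.*

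Thus both comparisons of LBC hold throughout these ranges, and Wald intervals remain valid when $\tau>0$.

Proposition 1 also gives a comparison when $q/N\to\bar\kappa\in(0,\kappa_0)$. By Fatou's lemma, every limit law of $\sqrt N(\widehat\Delta-\Delta^*)$ has second moment at most
$$\sigma^2-v\liminf_N\mathbb Eg^2+C\bar\kappa .$$
If $\mathbb Eg^2$ stays above a positive constant, estimating the score is therefore strictly better than using the true score for all sufficiently small $\bar\kappa$.

## 5 Sharpness of the Dimension Limits

In both examples below, participation is independent of the potential outcomes, $Z=1$, and the outcome models are fitted by least squares. Hence $\Delta^*=\Delta$.

**Proposition 4.** *Let $r=1/2$.*

*(a) Let $U_0,U_1,\dots$ be independent uniform signs, and put $Y^1=U_0$ and $Y^0=0$. Use an intercept and the trial covariates $(1-U_0/2)^{1/2}U_k$, $1\le k<q$. If $q/(\pi_1N)^{3/4}\to a>0$, then for each of the five estimators*
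$$\sqrt n(\widehat\Delta-\Delta)\to\mathcal N(3a^2/8,\,2),\qquad \sqrt n(\widetilde\Delta-\Delta)\to\mathcal N(0,2)$$
*in distribution.*

*(b) Let $Y^0$, $Y^1$ and $q-1$ trial covariates be independent standard normal variables, and include an intercept. There is a $c>0$ such that, if $q/N\to\bar\kappa>0$ with $\bar\kappa$ small enough, every limit law of $\sqrt N(\widehat\Delta-\Delta)$ for IPSW2, REG or DR2 has variance at least $\sigma^2(1+c\bar\kappa)$.*

In part (a), estimating the score increases the mean squared error at every positive multiple of $n^{3/4}$. So the range in Proposition 3(b) is exact, and Assumption 3 cannot be dropped from Proposition 1. Part (b) shows that the range in Proposition 3(a) and the order $q/N$ in Proposition 1 are exact.

When $r\ne1/2$, Theorem 1 of Su et al., applied to IPSW1 in example (a), gives a bias of exact order $q/n$ for $q\asymp n^{1/2}$. The range in Proposition 3(c) therefore cannot be enlarged either.

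## 6 Discussion

The number of covariates a propensity model can carry depends on the allocation and on the covariate distribution. With unequal allocation and unrestricted sub-Gaussian covariates, the limit is $n^{1/2}$. Equal allocation raises it to $n^{3/4}$. For covariates that satisfy Assumption 3, normalized estimators raise it to $n$ at any allocation. Failure at the first two limits is caused by bias, and failure at the last by variance.

These results have limitations. The constants in Proposition 1 are not explicit, so they do not certify a particular model in a trial of a few hundred people. We treat only the logistic link and independent assignments. Assumption 2 allows a few bounded factors to interact with many covariates, but it generally excludes all pairwise interactions among a growing number of them. Finally, we have not determined the exact limit under Assumption 3 for estimators that are not arm-centered, such as IPSW1.

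## Appendix 1: Leave-One-Out Analysis of the Logistic Fit

Throughout, $\kappa\le\kappa_0$ with $\kappa_0$ small. Since $\kappa\ge1/N$, this forces $N$ to be large. Constants $c,C$ do not depend on $N$ or $q$.

We write $\|T\|_k=(\mathbb E|T|^k)^{1/k}$, and $T=O_*(a)$ if $\|T\|_k\le C_ka$ for every finite $k$. Such bounds multiply, by Hölder's inequality, and are preserved by conditional expectation. We use two consequences of Section 2 repeatedly:

- If $u=O_*(a)$ is a random vector independent of $W_j$, then $u^TW_j=O_*(a)$.
- For any scalar $T$, $|\mathbb E(W_jT)|\le\|T\|_2$.

Standard sub-Gaussian bounds (Vershynin, 2012, Section 5.2 and Theorem 5.39) give, with probability at least $1-Ce^{-t}$,
$$|W_1|+\Big|\frac1{\sqrt N}\sum_i\xi_iW_i\Big|\le C\sqrt{q+t},\qquad \Big\|\frac1N\sum_iW_iW_i^T-I\Big\|_{\rm op}\le C\Big(\sqrt{\tfrac{q+t}N}+\tfrac{q+t}N\Big).\tag{A.1}$$

**A high-probability event.** Let $\mathcal E_j$ be the event that
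$$\sum_{i\ne j}W_iW_i^T\preceq2NI,\qquad \Big|\sum_{i\ne j}\xi_iW_i\Big|\le\frac{c_1N}4,\qquad \sum_{i\ne j}p'(W_i^T\beta)W_iW_i^T\succeq c_1NI\ \text{ for all }|\beta|\le1 .$$
For a suitable $c_1>0$, the event $\mathcal E_j'=\mathcal E_j\cap\{|W_j|^2\le N\}$ has probability at least $1-Ce^{-cN}$.

Only the third condition does not follow from (A.1). To verify it, consider the sets $\{z:|u^Tz|\ge1/2,\ |\beta^Tz|\le T\}$ with $|u|=1$ and $|\beta|\le1$. For a large constant $T$, the Paley–Zygmund and Chebyshev inequalities show that each has probability at least some $c_2>0$. The sets are Boolean combinations of four half-spaces, so their VC dimension is at most $Cq$. In a sample of size $N-1$, their frequencies are therefore uniformly within $C\sqrt\kappa+t$ of their probabilities, except with probability $e^{-2(N-1)t^2}$ (Boucheron et al., 2013, Theorems 6.2 and 13.7). When every frequency is at least $c_2/2$, the third condition holds with $c_1=(c_2/16)\min_{|t|\le T}p'(t)$.

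On $\mathcal E_j$ we also have, for any numbers $s_i$,
$$\Big|\sum_{i\ne j}s_iW_i\Big|\le\Big(2N\sum_{i\ne j}s_i^2\Big)^{1/2}.\tag{A.2}$$

Let $\widehat\beta_{-j}$ be the maximum likelihood estimator without individual $j$. On $\mathcal E_j'$, both log-likelihoods are $c_1N$-strongly concave on the unit ball. Their gradients at zero have norms at most $c_1N/4$ and $c_1N/2$. Hence both estimators exist and are unique, with $|\widehat\beta_{-j}|\le1/4$ and $|\widehat\beta|\le1/2$.

Redefine either estimator to be zero whenever it does not exist uniquely in the unit ball. This does not affect any limit law. Each variable below is then bounded by $CN^C\exp(C\max_i|W_i|)$, possibly times a variable with bounded fourth moment. By (A.1), the exponential factor is $O_*(Ne^{C\sqrt q})$. So the complement of $\mathcal E_j'$ contributes $O(N^{-10})$ to each norm we take, and we omit such terms.

**The expansion.** Let $J_j=\sum_{i\ne j}p'(W_i^T\widehat\beta_{-j})W_iW_i^T$. Put $Q_j=J_j^{-1}$ on $\mathcal E_j$ and $Q_j=0$ otherwise. Then $\|Q_j\|_{\rm op}\le1/(c_1N)$, and $(\widehat\beta_{-j},Q_j)$ is independent of individual $j$. Define
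$$\delta_j=W_j^T\widehat\beta,\qquad t_j=W_j^T\widehat\beta_{-j},\qquad h_j=W_j^TQ_jW_j,\qquad \rho_j=X_j-p(\delta_j).$$
For $h\ge0$ and $x\in\{0,1\}$, let $d_x(t,h)$ be the unique solution $d$ of
$$d=t+h\{x-p(d)\}.$$

**Lemma 1.** *The following hold.*

*(a) $\widehat\beta_{-j}$, $t_j$ and $\delta_j$ are $O_*(\sqrt\kappa)$; $h_j$ and $\delta_j-t_j$ are $O_*(\kappa)$; and $e^{|t_j|}$ and $e^{|\delta_j|}$ are $O_*(1)$.*

*(b) $\widehat\beta-\widehat\beta_{-j}=\rho_jQ_jW_j+\varepsilon_j$, where $\varepsilon_j=O_*(\kappa/N)$.*

*(c) $\delta_j=d_{X_j}(t_j,h_j)+O_*(\kappa^{3/2}N^{-1/2})$.*

*(d) $|\mathbb E\widehat\beta_{-j}|\le C\kappa$ and $\operatorname{Cov}(\widehat\beta_{-j})\preceq CI/N$.*

*Proof.* Put $G(\beta)=\sum_{i\ne j}p(W_i^T\beta)W_i$ and work on $\mathcal E_j'$. On the unit ball, $|G(\beta)-G(\beta')|\ge c_1N|\beta-\beta'|$. The two score equations give
$$G(\widehat\beta_{-j})-G(0)=\sum_{i\ne j}\xi_iW_i,\qquad G(\widehat\beta)-G(\widehat\beta_{-j})=\rho_jW_j.\tag{A.3}$$
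The first identity and (A.1) bound $\widehat\beta_{-j}$. Independence and Assumption 2 then bound $t_j$ and $e^{|t_j|}$. By the second identity and the bound on $Q_j$, both $|\delta_j-t_j|$ and $h_j$ are at most $|W_j|^2/(c_1N)$. This quantity is $O_*(\kappa)$, and it is at most $1/c_1$ on $\mathcal E_j'$. This proves (a).

For (b), the vector $\bar\beta=\widehat\beta_{-j}+\rho_jQ_jW_j$ lies in the unit ball. For $i\ne j$, independence gives
$$k_i:=W_i^TQ_jW_j=O_*(\sqrt q/N).$$
By Taylor's theorem and (A.3), $G(\bar\beta)-G(\widehat\beta)=\sum_{i\ne j}s_iW_i$ with $|s_i|\le k_i^2$. By (A.2),
$$c_1N|\varepsilon_j|\le\Big(2N\sum_{i\ne j}k_i^4\Big)^{1/2}=O_*(\kappa).$$

Multiplying (b) by $W_j^T$ shows that $\delta_j=d_{X_j}(t_j+W_j^T\varepsilon_j,h_j)$. Part (c) follows, because $d_x$ is 1-Lipschitz in $t$ and $|W_j||\varepsilon_j|=O_*(\sqrt q\,\kappa/N)$.

For (d), exchangeability and (3.1) give
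$$|\mathbb E(\rho_jW_j)|=O(N^{-10}).\tag{A.4}$$
By (a), $\rho_j=\xi_j-vt_j+O_*(\kappa)$. Since $\mathbb E(\xi_jW_j)=0$ and $\mathbb E(t_jW_j)=\mathbb E\widehat\beta_{-j}$, the bound on the mean follows.

The Efron–Stein inequality states that $\mathbb V(T)\le\sum_j\mathbb E(T-T_j)^2$ whenever $T_j$ does not depend on individual $j$. With (b), it gives $\mathbb V(u^T\widehat\beta)\le C/N$ for every unit vector $u$. Applying this bound to the sample without individual $j$ completes (d). ∎

After decreasing $\kappa_0$, we may apply all of Lemma 1 to the sample of size $N-1$. In particular, $\delta_{ij}=W_i^T\widehat\beta_{-j}$, for $i\ne j$, obeys the same bounds as $\delta_i$.

## Appendix 2: Variance of a Weighted Sum

Let $f_1,f_0$ be functions of $O$ with bounded fourth moments. In this appendix, put $\zeta=f_1/r-f_0/(1-r)$ and $g=W^T\mathbb E(W\zeta)$. Then $g=O_*(1)$. Define
$$R=\frac1{\sqrt N}\sum_i\Big\{\frac{X_if_{1i}}{\widehat e_i}+\frac{(1-X_i)f_{0i}}{1-\widehat e_i}-f_{1i}-f_{0i}-\xi_i(\zeta_i-g_i)\Big\}.$$

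**Lemma 2.** *We have $\mathbb V(R)\le C\kappa$. If $\ell_i=\ell(O_i,W_i,X_i)$ has mean zero and bounded fourth moment, then $|\mathbb E(RN^{-1/2}\sum_i\ell_i)|\le C\kappa$.*

*Proof.* By (3.1), $\sum_ig_i\rho_i=0$. Hence $R=N^{-1/2}\sum_i\chi_i(\delta_i)$, where
$$\chi_i(t)=\frac{1-r}rX_if_{1i}(e^{-t}-1)+\frac r{1-r}(1-X_i)f_{0i}(e^t-1)+g_i\{p(t)-r\}.$$
We have $\chi_i(0)=0$. The first three derivatives of $\chi_i$ are bounded by $\bar f_ie^{|t|}$, where $\bar f_i=C(|f_{1i}|+|f_{0i}|+|g_i|)$ has bounded fourth moment. The variable $a_i=\chi_i'(0)$ satisfies $\mathbb E(a_i\mid O_i,W_i)=-v(\zeta_i-g_i)$, so
$$\mathbb E(a_iW_i)=0.$$

Put $R_j=N^{-1/2}\sum_{i\ne j}\chi_i(\delta_{ij})$ and $\Gamma_j=\sum_{i\ne j}\chi_i'(\delta_{ij})W_i$. Neither depends on individual $j$. Inequality (A.2) gives $\|\Gamma_j\|_3\le CN$. We also have $\mathbb E|\sum_{i\ne j}a_iW_i|^2\le CNq$ and $\|\chi_i'(\delta_{ij})-a_i\|_2\le C\sqrt\kappa$. A second use of (A.2) gives
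$$\|\Gamma_j\|_2\le CN\sqrt\kappa.\tag{A.5}$$

By Lemma 1(b), $\delta_i-\delta_{ij}=\rho_jk_i+W_i^T\varepsilon_j=O_*(\sqrt q/N)$ for $i\ne j$. Expand each $\chi_i(\delta_i)$ around $\delta_{ij}$. The second-order remainders have total $L^2$ norm at most $CN\cdot q/N^2=C\kappa$. Also $\|\Gamma_j^T\varepsilon_j\|_2\le C\kappa$. Therefore
$$\sqrt N(R-R_j)=\chi_j(\delta_j)+\rho_jW_j^TQ_j\Gamma_j+\varrho_j,\qquad\|\varrho_j\|_2\le C\kappa.\tag{A.6}$$
Lemma 1(a) gives $\|\chi_j(\delta_j)\|_2\le C\sqrt\kappa$. Independence and (A.5) give $\|W_j^TQ_j\Gamma_j\|_2=\|Q_j\Gamma_j\|_2\le C\sqrt\kappa$. The Efron–Stein inequality now yields $\mathbb V(R)\le C\kappa$.

By exchangeability, the expectation in the second claim equals $\mathbb E\{\ell_j\sqrt N(R-R_j)\}$. In (A.6), replace $\chi_j(\delta_j)$ by $a_jt_j$ and $\rho_j$ by $\xi_j$. By Hölder's inequality this changes the expectation by $O(\kappa)$. By independence, what remains is
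$$\mathbb E(\ell_ja_jW_j)^T\,\mathbb E\widehat\beta_{-j}+\mathbb E(u^TQ_j\Gamma_j),\qquad u=\mathbb E(\ell_j\xi_jW_j),\quad|u|\le C.$$
The first term is $O(\kappa)$ by Lemma 1(d).

For the second term, (A.1), (A.2) and $|p'(t)-v|\le|t|$ give $(J_j-NvI)u=O_*(N\sqrt\kappa)$. Thus $Q_ju-u/(Nv)=O_*(\sqrt\kappa/N)$. By (A.5), for any $i\ne j$,
$$\mathbb E(u^TQ_j\Gamma_j)=\frac{N-1}{Nv}\,\mathbb E\{\chi_i'(\delta_{ij})\,u^TW_i\}+O(\kappa).$$
Let $\widehat\beta_{-ij}$ omit both $i$ and $j$. Lemma 1 for the sample without $j$ gives $|\mathbb E\widehat\beta_{-ij}|\le C\kappa$ and
$$\chi_i'(\delta_{ij})=a_i+\chi_i''(0)W_i^T\widehat\beta_{-ij}+\bar f_i\,O_*(\kappa).$$
Multiply by $u^TW_i$ and take expectations. The first term contributes zero. The second contributes $O(\kappa)$ by independence, and so does the third by Hölder's inequality. ∎

## Appendix 3: The Expected Weights

Define
$$\omega_1(W_j)=\mathbb E(X_j/\widehat e_j\mid W_j),\qquad \omega_0(W_j)=\mathbb E\{(1-X_j)/(1-\widehat e_j)\mid W_j\},$$
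and $\bar\omega_x=\mathbb E\{\omega_x(W)\mid S=1\}$. Given $W_j$, the vector $O_j$ is independent of $(X_j,\widehat e_j)$. Hence
$$\mathbb ER=\sqrt N\sum_{x=0,1}\mathbb E[f_x\{\omega_x(W)-1\}].\tag{A.7}$$

**Lemma 3.** *The following hold for $x=0,1$.*

*(a) $\|\omega_x(W)-1\|_2\le C\kappa$.*

*(b) Under Assumption 3, $\|S\{\omega_x(W)-\bar\omega_x\}\|_{4/3}\le C\sqrt{\kappa/N}$.*

*(c) If $r=1/2$, then $\omega_0=\omega_1$. If also $q\le N^{4/5}$, then*
$$\omega_x(W)=1+\frac{W^T\Omega W-|W|^4}{N^2}+O_*(\kappa^{5/2}+\kappa^{3/2}N^{-1/2}).$$

*Proof.* Consider the following functions of $(t,h)$:
$$F_1=r+(1-r)e^{-d_1},\qquad F_0=1-r+re^{d_0},\qquad F_\rho=r\{1-p(d_1)\}-(1-r)p(d_0).$$
Averaging over $X_j$ and using Lemma 1(a) and (c), we obtain
$$\omega_x(W_j)=\mathbb E\{F_x(t_j,h_j)\mid W_j\}+O_*(\kappa^{3/2}N^{-1/2}).\tag{A.8}$$
The same relation holds between $\mathbb E(\rho_j\mid W_j)$ and $F_\rho$.

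Implicit differentiation gives $\partial_td_x=1/(1+hp')$ and $\partial_hd_x=(x-p)/(1+hp')$, with $p$ and $p'$ evaluated at $d_x$. Since $|p''|\le p'$, the derivatives $\partial_t^2d_x$ and $\partial_t\partial_hd_x$ are also bounded, uniformly in $h\ge0$. Moreover $d_0\le t\le d_1$. So each of the three functions $F$ satisfies
$$|\partial_tF|+|\partial_hF|+|\partial_t^2F|+|\partial_t\partial_hF|\le C_1e^{|t|}.\tag{A.9}$$

**Part (a).** By (A.9), $F_x(t_j,h_j)=1+\partial_tF_x(0,0)t_j+O_*(\kappa)$. By Lemma 1(d), $\mathbb E(t_j\mid W_j)=W_j^T\mathbb E\widehat\beta_{-j}=O_*(\kappa)$. Now apply (A.8).

**Part (b).** Condition on $S_j=1$, which changes norms only by constant factors. Let $b$ be the part of $\widehat\beta_{-j}$ that multiplies $V_j$, and put $\eta=N^{-1/2}+|\mathbb Eb|$. By Lemma 1(d), $\|u^Tb\|_2\le C\eta$ for unit $u$. Hence, for any scalar $T$,
$$|\mathbb E(Tb)|\le C\eta\|T\|_2.\tag{A.10}$$

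First we replace $h_j$ by its mean over $V_j$, which is $\bar h=\operatorname{tr}(Q_j)/\pi_1\le C\kappa$. Given the other individuals, $h_j$ is convex in $V_j$. Assumption 3 gives
$$\mathbb E(h_j-\bar h)^2\le C\,\mathbb E|Q_jW_j|^2\le C\kappa/N.$$
By (A.9) and Hölder's inequality, $\|F(t_j,h_j)-F(t_j,\bar h)\|_{4/3}\le C\sqrt{\kappa/N}$.

Next put $\phi_-(t)=2C_1(\cosh t-1)$, and define $\phi_+$ by
$$F(t,\bar h)=F(0,\bar h)+\partial_tF(0,\bar h)\,t+\phi_+(t)-\phi_-(t).$$
By (A.9), both $\phi_\pm$ are convex and satisfy $|\phi_\pm'(t)|\le C|t|e^{|t|}$. Neither function depends on individual $j$, and $t_j$ is affine in $V_j$. So $\mathbb E\{\phi_\pm(t_j)\mid V_j\}$ is a convex function of $V_j$, with gradient $\mathbb E\{\phi_\pm'(t_j)b\mid V_j\}$. Apply (A.10) for fixed $V_j$, and then Assumption 3. This gives
$$\mathbb V\big[\mathbb E\{\phi_\pm(t_j)\mid V_j\}\big]\le C\eta^2\,\mathbb E\{\phi_\pm'(t_j)^2\}\le C\eta^2\kappa.$$
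For the linear term, (A.9) and (A.10) show that $\mathbb E\{\partial_tF(0,\bar h)b\}$ is within $C\kappa\eta$ of $\partial_tF(0,0)\mathbb Eb$. Combining these bounds, there is a nonrandom $c_F$ such that
$$\big\|\mathbb E\{F(t_j,h_j)\mid V_j\}-c_F-\partial_tF(0,0)\,V_j^T\mathbb Eb\big\|_{4/3}\le C\eta\sqrt\kappa.\tag{A.11}$$

It remains to bound $\mathbb Eb$, for which we use the score equation. Take $F=F_\rho$, so that $\partial_tF(0,0)=-v$. Multiply the expression in (A.11) by $u^TV_j$, with $|u|=1$, and take expectations. Given $S_j=1$, the vector $V_j$ has mean zero and covariance $I/\pi_1$, and $\|u^TV_j\|_4\le C$. Together with (A.4) and the version of (A.8) for $F_\rho$, this gives
$$|\mathbb Eb|\le C\sqrt\kappa\,(N^{-1/2}+|\mathbb Eb|).$$
For small $\kappa_0$ it follows that $|\mathbb Eb|\le C\sqrt{\kappa/N}$ and $\eta\le CN^{-1/2}$. By (A.8) and (A.11) with $F=F_x$, the function $\omega_x$ is within $C\sqrt{\kappa/N}$ of a constant in $L^{4/3}$. Replacing that constant by the mean at most doubles the distance.

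**Part (c).** Reversing every treatment label sends $\widehat\beta$ to $-\widehat\beta$, so $\omega_0=\omega_1$. Put $s=t_j/2$, $\mu=h_j/4$ and $y=d_1(t_j,h_j)/2$. Then
$$y=s+\mu(1-\tanh y)=s+\mu-\mu s-\mu^2+O_*(\kappa^{5/2}),$$
$$F_1=\tfrac12(1+e^{-2y})=1-y+y^2-\tfrac23y^3+\tfrac13y^4+O_*(\kappa^{5/2}).$$
Let $\mathbb E'$ denote expectation given all covariates. Reversing the labels of the other individuals sends $(s,\mu)$ to $(-s,\mu)$. Terms that are odd in $s$ therefore vanish under $\mathbb E'$, and
$$\mathbb E'F_1=1+\mathbb E'\big(s^2-\mu+2\mu^2-4\mu s^2+\tfrac13s^4\big)+O_*(\kappa^{5/2}).\tag{A.12}$$

In the rest of the proof, sums and maxima run over indices other than $j$. Let $\Sigma=\sum_iW_iW_i^T$. Put $P=\Sigma^{-1}$ if $4c_1NI\preceq\Sigma\preceq2NI$, and $P=0$ otherwise. For all indices, including $j$, define
$$\epsilon_i=2X_i-1,\qquad H_{il}=W_i^TPW_l,\qquad z_i=\sum_lH_{il}\epsilon_l.$$
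Then $\sum_lH_{il}H_{lk}=H_{ik}$, $H_{ii}=O_*(\kappa)$ and $z_i=O_*(\sqrt\kappa)$. For $i\ne j$ we have $H_{ij}=O_*(\sqrt q/N)$, and we put $y_i=\delta_{ij}/2$.

A maximum of $N$ variables that are uniformly $O_*(a)$ is $O_*(aN^{1/20})$. Since $\kappa\le N^{-1/5}$,
$$\max_i(y_i^2+z_i^2+H_{ii})=O_*(\kappa^{3/4}).\tag{A.13}$$

*Expansion of $s$.* The score equation can be written as
$$\widehat\beta_{-j}/2=P\sum_iW_i(\epsilon_i+y_i-\tanh y_i).\tag{A.14}$$
The matrix $(H_{il})_{i,l\ne j}$ is a projection, so
$$\sum_i(y_i-z_i)^2\le\sum_iy_i^6=O_*(N\kappa^3).\tag{A.15}$$
By (A.13) and (A.15), the vector with entries $y_i-\tanh y_i-z_i^3/3$ has norm $O_*(\sqrt N\kappa^2)$. The vector with entries $z_i^3$ has norm $O_*(\sqrt N\kappa^{3/2})$. Both are independent of $W_j$. Hence (A.2) and (A.14) give
$$s=z_j+\tfrac13\sum_iH_{ij}z_i^3+O_*(\kappa^2),\qquad \sum_iH_{ij}z_i^3=O_*(\kappa^{3/2}).\tag{A.16}$$

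*Expansion of $\mu$.* We have $\mu=W_j^T(\Sigma-\Lambda)^{-1}W_j$, where $\Lambda=\sum_i\tanh^2(y_i)W_iW_i^T$. Use the identity
$$(\Sigma-\Lambda)^{-1}=P+P\Lambda P+P\Lambda(\Sigma-\Lambda)^{-1}\Lambda P.$$
By (A.2), the last term contributes at most $C\sum_iy_i^4H_{ij}^2=O_*(\kappa^3)$ to $\mu$. In the middle term, replacing $\tanh^2y_i$ by $z_i^2$ costs $O_*(\kappa^3)$, by (A.15) and the Cauchy–Schwarz inequality. Thus
$$\mu=H_{jj}+\sum_iH_{ij}^2z_i^2+O_*(\kappa^3),\qquad\sum_iH_{ij}^2z_i^2=O_*(\kappa^2).\tag{A.17}$$

*Moments.* Since the $\epsilon_l$ are independent signs,
$$\mathbb E'z_i^2=H_{ii},\qquad\mathbb E'z_j^4=3H_{jj}^2-2\sum_lH_{jl}^4,\qquad\mathbb E'(z_jz_i^3)=3H_{ii}H_{ij}-2\sum_lH_{jl}H_{il}^3 .$$
Here $\sum_lH_{jl}^4=O_*(\kappa^2/N)$. The absolute row sums of $(H_{il}^3)_{i,l\ne j}$ are at most $\max_iH_{ii}^2$. By (A.13),
$$\Big|\sum_{i,l}H_{ij}H_{il}^3H_{jl}\Big|\le H_{jj}\max_iH_{ii}^2=O_*(\kappa^{5/2}).$$
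Up to errors $O_*(\kappa^{5/2})$, equations (A.16) and (A.17) now give
$$\mathbb E's^2=H_{jj}+2\sum_iH_{ij}^2H_{ii},\qquad \mathbb E'\mu=H_{jj}+\sum_iH_{ij}^2H_{ii},$$
$$\mathbb E'\mu^2=\mathbb E'(\mu s^2)=H_{jj}^2,\qquad\mathbb E's^4=3H_{jj}^2 .$$
Substituting in (A.12) yields
$$\mathbb E'F_1=1+\sum_iH_{ij}^2H_{ii}-H_{jj}^2+O_*(\kappa^{5/2}).$$

Finally, $\|NP-I\|_{\rm op}=O_*(\sqrt\kappa)$ by (A.1). So $H_{ii}=|W_i|^2/N+O_*(\kappa^{3/2})$ for all $i$, and $H_{ij}=W_i^TW_j/N+O_*(\sqrt{\kappa q}/N)$ for $i\ne j$. Make these substitutions, take the expectation given $W_j$, and apply (A.8). Since $\|\Omega\|_{\rm op}\le Cq$, replacing the resulting factor $(N-1)/N$ by one costs $O_*(\kappa^3)$. This proves (c). ∎

## Appendix 4: Proofs of Propositions 1–3

Let $\bar\Psi(\theta)=N^{-1}\sum_i\Psi_i(\theta,\widehat e_i)$. We apply Lemmas 2 and 3 to each coordinate. By Lemma 2, $\sqrt N\bar\Psi(\theta^*)$ has bounded variance. Its mean is given by (A.7) with $f_x=\psi_x(O;\theta^*)$. There are three cases.

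- In Proposition 1, $\mathbb Ef_x=0$ and $f_x=Sf_x$. We may therefore replace $\omega_x-1$ by $S(\omega_x-\bar\omega_x)$ in (A.7). By Lemma 3(b) and Hölder's inequality, the mean is $O(\sqrt\kappa)$.
- In Proposition 2, Lemma 3(c) shows that the mean is
$$N^{-3/2}\mathbb E\{(f_1+f_0)(W^T\Omega W-|W|^4)\}+O(\sqrt N\kappa^{5/2}+\kappa^{3/2}).$$
The first term is $O(q^2/N^{3/2})$ and the second tends to zero.
- If $q=o(\sqrt N)$, the mean is $O(\sqrt N\kappa)=o(1)$ by Lemma 3(a).

In each case $\sqrt N\bar\Psi(\theta^*)$ is bounded in $L^2$.

Lemmas 2 and 3(a), applied to the first derivatives, give $\partial_\theta\bar\Psi(\theta^*)=A_N+o_p(1)$ for nonrandom matrices with $\|A_N-A\|_{\rm op}\le C\kappa$. Applied to $M$, they bound the second derivatives of $\bar\Psi$ near $\theta^*$ by a constant, with probability tending to one.

For small $\kappa_0$, the map $\theta\mapsto\theta-A_N^{-1}\bar\Psi(\theta)$ is therefore a contraction of a small fixed ball around $\theta^*$, with probability tending to one. Its fixed point is $\widehat\theta$, and $\widehat\theta-\theta^*=O_p(N^{-1/2})$. Taylor expansion gives
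$$\sqrt N(\widehat\Delta-\Delta^*)=-\lambda^TA_N^{-1}\sqrt N\bar\Psi(\theta^*)+o_p(1)=L_N+R+R'+o_p(1).$$
Here $R$ is the variable of Lemma 2 with $f_x=\varphi_x$, and
$$R'=\lambda^T(A^{-1}-A_N^{-1})\sqrt N\bar\Psi(\theta^*),\qquad\|R'\|_2\le C\kappa.$$

**Proposition 1.** Take $R_N=R+R'$. We have $\mathbb V(R)\le C\kappa$ and $|\mathbb ER|\le C\sqrt\kappa$, so $\mathbb ER_N^2\le C\kappa$. The summands of $L_N$ have mean zero and bounded fourth moments. The second claim of Lemma 2 and the bound on $R'$ give $|\mathbb E(L_NR_N)|\le C\kappa$. Expanding $\mathbb E(L_N+R_N)^2$ completes the proof. ∎

**Proposition 2.** Here $\kappa\to0$, so $R+R'=\mathbb ER+o_p(1)=B_N+o_p(1)$. ∎

**Proposition 3.** In all three cases $R+R'=o_p(1)$, and Lyapunov's theorem applies to $L_N$. The standardized covariates of a submodel are orthonormal linear combinations of those of the full model. They inherit Assumption 2, and Assumption 3 when it holds. Both variance comparisons now follow from (4.1).

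For the sandwich estimator, define
$$\widehat A=\partial_\theta\bar\Psi(\widehat\theta),\qquad\widehat J=\sum_ip'(\delta_i)W_iW_i^T,\qquad\widehat G=\sum_i\partial_t\Psi_i\{\widehat\theta,p(t)\}\big|_{t=\delta_i}W_i^T .$$
Block inversion gives $N\widehat{\mathbb V}=N^{-1}\sum_i\widehat\ell_i^{\,2}$, where
$$\widehat\ell_i=-\lambda^T\widehat A^{-1}\{\Psi_i(\widehat\theta,\widehat e_i)+\widehat G\widehat J^{-1}W_i\rho_i\}.$$

Fix one coordinate of $\Psi$, and define $\zeta$ and $\chi_i$ from it as in Appendix 2. With $\theta^*$ in place of $\widehat\theta$, the corresponding row of $\widehat G$ is the transpose of
$$\sum_i\chi_i'(\delta_i)W_i-\widehat J\,\mathbb E(W\zeta).$$
The sum is $O_p(N\sqrt\kappa)$, as in (A.5). Restoring $\widehat\theta$ changes the row by $O_p(N|\widehat\theta-\theta^*|)$, by the full-sample version of (A.2). Since $\widehat J\succeq c_1NI$ with probability tending to one, that row of $\widehat G\widehat J^{-1}$ is within $o_p(1)$ of $-\mathbb E(W\zeta)^T$ in Euclidean norm.

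Let $\ell_i$ be the summand of $L_N$. The last bound, Lemma 1(a) and (A.1) give $N^{-1}\sum_i(\widehat\ell_i-\ell_i)^2=o_p(1)$. Chebyshev's inequality gives $N^{-1}\sum_i\ell_i^2=\tau_N^2+o_p(1)$. ∎

## Appendix 5: Proof of Proposition 4

**Part (a).** Assumptions 2 and 4 hold. Because $\mathbb EY^1=0$ and $Y^0=0$, all five estimators have $\varphi_1=SU_0/\pi_1$ and $\varphi=\varphi_0=0$. Since $\mathbb E(U_0W)=0$, we get $g=0$ and $\tau_N^2=\sigma^2=2/\pi_1$.

Put $T=1-U_0/2$, so that $\mathbb ET=1$ and $\mathbb ET^2=5/4$. For a participant, $\pi_1|W|^2=1+(q-1)T$. The matrix $\pi_1\Omega$ is diagonal, with first entry $q$ and remaining entries $1+\frac54(q-1)$. Hence
$$\pi_1^2(W^T\Omega W-|W|^4)=q^2\big(\tfrac54T-T^2\big)+O(q)=\tfrac38q^2U_0+O(q).$$
It follows that $\sqrt{\pi_1}\,B_N\to3a^2/8$. Now apply Proposition 2 and $n/N\to\pi_1$.

**Part (b).** Each of the three estimators equals the difference of the two normalized weighted means, and $\tau_N^2=\sigma^2=4/\pi_1$. Write $\bar\omega=\bar\omega_0=\bar\omega_1$, which is $1+O(\kappa)$ by Lemma 3(a). By Lemma 2, the sum of the weights in either arm, divided by $N$, is $\pi_1\bar\omega+o_p(1)$.

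Put $\epsilon_i=2X_i-1$ and $\Theta_i=(1+e^{-\epsilon_i\delta_i})/2$, so that $\mathbb E(\Theta_i\mid S_i=1)=\bar\omega$. Then
$$\sqrt N(\widehat\Delta-\Delta)=\frac2{\pi_1\bar\omega\sqrt N}\sum_iS_i\epsilon_i\Theta_iY_i+o_p(1).$$
Given all covariates and treatments, the leading term is centered normal with variance $O_*(1)$. Its fourth moment is therefore bounded, so its first two moments pass to any limit law. Its variance is
$$\sigma^2\big\{1+\mathbb V(\Theta_j\mid S_j=1)/\bar\omega^2\big\}.$$

By Lemma 1(a), $\Theta_j=1-\epsilon_jt_j/2+O_*(\kappa)$, and $\epsilon_jt_j$ has mean zero given $S_j=1$. On $\mathcal E_j$, (A.3) and $p'\le1/4$ give $|\sum_{i\ne j}\xi_iW_i|\le N|\widehat\beta_{-j}|/2$. The left side has second moment $(N-1)q/4$, so
$$\mathbb Et_j^2=\mathbb E|\widehat\beta_{-j}|^2\ge\kappa/2.$$
Hence $\mathbb V(\Theta_j\mid S_j=1)\ge c\kappa$ when $\kappa$ is small, which proves the claim. ∎
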